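# Ultra-Rich SGD Can Need a Tower of Exponentials of Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider networks whose output is scaled down by a feature learning strength $\gamma$. Atanasov et al. (2025) found that at large $\gamma$ a depth-$L$ network trains with learning rate $\eta\sim\gamma^{2/L}$, leaves its first plateau after about $\gamma^{1-2/L}$ steps, and eventually matches the $\gamma=1$ network. We show that no fixed iterated exponential bounds the time needed to catch up. Our network has one convolutional ReLU layer with signed cubic pooling, a readout, and $L-2$ scalar layers. For every $L\ge2$, every $K$, and every finite width above a threshold logarithmic in $K$, we construct a regression task with $K+1$ examples. With high probability over the Gaussian initialization and the batches, online SGD converges to zero loss, and its first loss drop comes at the predicted time. Its last drop requires a tower of $K-1$ exponentials in $\gamma^{1/L}$. Upper and lower bounds match up to a constant factor at the top of the tower. They hold for all large $\gamma$, all batch sizes, and all non-summable schedules bounded by a small multiple of $\gamma^{2/L}$. At $\gamma=1$ the same task takes polynomial time. The result also holds for tanh with sum pooling when $\gamma$ sets the initialization scale.

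## 1 Introduction

Dividing the output of a centered network by $\gamma$ interpolates between kernel dynamics and feature learning (Chizat et al., 2019). Atanasov et al. (2025) mapped the $\gamma$-$\eta$ plane for online SGD. In the ultra-rich regime $\gamma\gg1$, they found that a budget of $T$ steps suffices inside a *triangle of optimizability*,
$$\gamma/T\;\lesssim\;\eta\;\lesssim\;\gamma^{2/L},$$
up to a logarithm when $L=2$. They also observed that the loss can descend in a staircase, and that large-$\gamma$ networks usually do at least as well as $\gamma=1$ networks when trained for long enough.

Their derivation of the lower edge uses a single example, so it describes the first step of the staircase. One would like to extend it to the remaining steps, perhaps with a larger power of $\gamma$. Training can fail outright from small initialization (Boursier and Flammarion, 2024), so the question concerns runs that do converge. We show that even for these runs, no extension holds across tasks and architectures.

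Our contributions are the following. They concern the pooled convolutional networks and the designed tasks of Section 2, under squared loss, and hold with high probability.

- **The staircase can be a tower.** For large $\gamma$ and learning rates up to a small multiple of $\gamma^{2/L}$, the first drop obeys the known law. From the third plateau on, each plateau is exponentially long in the previous one. The loss nevertheless tends to zero (Theorem 1).
- **The triangle can collapse.** In this range of learning rates, the largest $\gamma$ at which all examples are learned in $T$ steps is of order $(\log\cdots\log T)^L$, with $K-1$ logarithms.
- **The time is non-elementary in the size of the problem.** A two-layer tanh network with $O(K\log K)$ parameters and polynomially small initialization needs a tower of height $K-1$ to reach inverse-polynomial loss.
- **The task itself is easy.** At $\gamma=1$, the loss decays exponentially at an inverse-polynomial rate (Proposition 2).

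Section 4 explains the mechanism. The appendices contain the proofs.

### 1.1 Related Works

Plateaus from small initialization were analyzed in linear networks by Saxe et al. (2014) and Jacot et al. (2021). Rawal and DeWeese (2026) prove logarithmic and power-law times for the first escape in smooth nonlinear networks. Our first plateau follows the same laws.

The closest work is Du et al. (2017). They build a piecewise polynomial function on which randomly initialized gradient descent visits $d$ strict saddles in time $e^{\Omega(d)}$. We take from them the idea that waiting at one saddle contracts the escape direction of the next. Shamir (2019) proves a bound exponential in depth for scalar linear networks. Li et al. (2021) prove a bound doubly exponential in the effective horizon for softmax policy gradient. Zhao et al. (2026) show that pretraining two ReLU units with weight decay can make later SGD adaptation need exponentially many samples in the pretraining time. These bounds contain one or two exponentials. Ours contains arbitrarily many, is two-sided, and holds for minibatch SGD on a wide network with a single fixed task.

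Our saddles are degenerate. That passage near such points produces maps of type $e^{-1/x}$ is classical for planar vector fields (Ilyashenko, 1991). The work here is to make a network create these degeneracies exactly, for random weights, and preserve them under sampling noise. The proof at $\gamma=1$ is the standard lazy-training argument (Chizat et al., 2019; Oymak and Soltanolkotabi, 2019).

## 2 Setup and Notation

An input $X$ is a list of patches in $\mathbb R^{K+1}$, which has basis $e_0,\dots,e_K$. We write $Xw$ for the vector of inner products of the patches with a filter $w$. The network has $N$ channels and $L\ge2$ trained layers:
$$f(X;\theta)=b_1\cdots b_{L-2}\sum_{i=1}^N a_i\,\Pi(Xw_i),\qquad w_i=(z_i,u_{1,i},\dots,u_{K,i}).$$
The map $\Pi$ combines the activation and the pooling. We treat two choices:
$$\Pi_{\rm ReLU}(q)=\|q_+\|_3-\|(-q)_+\|_3,\qquad \Pi_{\tanh}(q)=\sum_j\tanh q_j .$$
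The first applies ReLU and cubic pooling (cf. Radenović et al., 2019) to the input and to its negative. At points of non-differentiability, any Clarke subgradient may be used.

We initialize $a_i$ and the entries of $w_i$ independently from $\mathcal N(0,1/N)$, and set $b_\ell=1$. For the two-layer ReLU network this is $\mu$P with the factors of $\sqrt N$ absorbed into the weights. With $\varepsilon=\gamma^{-1/L}$, the trained function is
$$\tilde f(X;\theta)=f(X;\varepsilon\theta)-f(X;\varepsilon\theta_{\rm init}).$$
The ReLU network is homogeneous of degree $L$, so this equals $\gamma^{-1}[f(X;\theta)-f(X;\theta_{\rm init})]$, the centered model of Atanasov et al. For tanh, $\gamma$ sets the initialization scale, which is not the same as scaling the output alone.

**The task.** Fix $K\ge1$, $\delta\in(0,\frac12)$ and $N\ge25\log(8K/\delta)$. For a large constant $A=A(L)$, put
$$n=NK/\delta,\qquad \rho=n^{-A},\qquad \lambda=\rho^A,\qquad \bar h=\lambda^A .$$
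The data distribution is uniform on $K+1$ examples. Example $0$ is $X_0=(e_0)$, with label $y_0=\rho^L$. For $1\le k\le K$ the label is $y_k=\lambda^3$ and, with $e_{K+1}=0$,
$$\begin{aligned}
\text{ReLU:}\quad X_k&=(e_k,\ e_0,\ e_0,\ -e_0+\lambda e_{k+1},\ -e_0-\lambda e_{k+1}),\\
\text{tanh:}\quad X_k&=(e_k,\ e_k,\ -2e_k,\ -e_0,\ -e_0,\ e_0+\lambda e_{k+1},\ e_0-\lambda e_{k+1}).
\end{aligned}$$
Padding with zero patches gives all inputs the same length.

**Training.** The residuals are $r_k=y_k-\tilde f(X_k;\theta)$, and the population loss is $\mathcal L=\frac1{2(K+1)}\sum_kr_k^2$. We run SGD on $\theta$ with a fresh i.i.d. batch at each step. The learning rate $\eta_t$ and the batch size may depend on the past.

We measure time by $H(t)=\gamma^{-2/L}\sum_{t'<t}\eta_{t'}$. The steps of the staircase occur at
$$T_0=\min\{t:r_0\le\lambda\},\qquad T_k=\min\{t:r_k\le y_k/2\}\quad(k\ge1).$$
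Before $T_K$ the loss exceeds $\lambda^6/(8(K+1))$, a level independent of $\gamma$. We write $\exp_j$ and $\log_j$ for $j$-fold iterates.

## 3 Results

### 3.1 Phase Portrait of $\eta$ with $\gamma$

**Theorem 1.** *For $A=A(L)$ large enough, there is $C\le n^{O_L(1)}$ such that the following holds for both networks. Let $\gamma\ge\bar h^{-L}$, $0\le\eta_t\le\bar h\gamma^{2/L}$ and $\sum_t\eta_t=\infty$. With probability at least $1-\delta$:*

*(a) $T_0<T_1<\dots<T_K<\infty$, and $\mathcal L(\theta_t)\to0$.*

*(b) $H(T_0)$ is within a factor $C$ of $\gamma^{1-2/L}$ if $L\ge3$, and of $\log\gamma$ if $L=2$.*

*(c) For $1\le k\le K$,*
$$\exp_{k-1}\big(\gamma^{1/L}/C\big)\ \le\ H(T_k)-H(T_0)\ \le\ \exp_{k-1}\big(C\gamma^{1/L}\big).$$

The proof is in Appendices A–C.

**The lower edge of the triangle depends on the step of the staircase.** At a constant learning rate, $H(T)=\eta T\gamma^{-2/L}$. Within the range of Theorem 1, for $L\ge3$ and $K\ge2$, we obtain:

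| Goal within $T$ steps | Smallest $\eta$ | Largest $\gamma$ as $T\to\infty$ |
|---|---|---|
| First drop | $\Theta(\gamma/T)$ | $\Theta(T^{L/(L-2)})$ |
| Last drop | $\gamma^{2/L}\exp_{K-1}(\Theta(\gamma^{1/L}))/T$ | $\Theta((\log_{K-1}T)^L)$ |

The first row is the triangle of Atanasov et al. The second row also holds at $L=2$, where their analysis predicts a training time of only $\log\gamma$.

**Polynomial richness already gives a tower.** Take $L=2$, $\delta=0.01$, $N=\lceil25\log(800K)\rceil$ and $\gamma=\max(\bar h^{-2},C^2)$. The network has $O(K\log K)$ parameters, and $\gamma$ is polynomial in $K$. Since $H(t)\le t$, the loss stays above $1/\mathrm{poly}(K)$ for at least $\exp_{K-1}(1)$ steps before converging to zero.

**The same task is easy at $\gamma=1$.** Because the labels are small, $\gamma=1$ lies in the lazy regime for this task.

**Proposition 2.** *For either network, let $\gamma=1$ and $\eta_t=\eta\le\bar h$. With probability at least $1-\delta$, we have $\mathcal L(\theta_t)\le e^{-\eta t/C}$ for all $t$, where $C\le n^{O_L(1)}$.*

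The proof is in Appendix D.

### 3.2 Hessian Scaling

For the ReLU network, the learning-rate cap in Theorem 1 has the largest order in $\gamma$ at which a global minimum can be linearly stable.

**Proposition 3.** *Consider the ReLU network with $\gamma\ge\bar h^{-L}$ and all initial weights at most $1$ in modulus. At every zero-loss point where $\mathcal L$ is twice differentiable, its sharpness is at least $n^{-O_L(1)}\gamma^{-2/L}$.*

*Proof.* Let $F_0=b_1\cdots b_{L-2}\,a\cdot z$, viewed as a function of the weights $\varepsilon\theta$. At zero loss, $F_0\ge\rho^L/2$. The norms of the gradients of $F_0$ in the $L$ layers have product at least $F_0^{L-1}$. By AM–GM, $\|\nabla F_0\|^2\ge LF_0^{2-2/L}$. Finally, $\mathcal L\ge r_0^2/(2(K+1))$ with equality at the point, so $\nabla_\theta^2\mathcal L\succeq\varepsilon^2\nabla F_0\nabla F_0^\top/(K+1)$. ∎

## 4 A Simple Model Explaining the Tower

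This section is for intuition and is not used in the proofs.

Example $0$ is learned first. It makes $a_i$ and $z_i$ grow in *every* channel, while the rescaled coordinates $u_k$ remain small. After that, the output on example $k$ behaves like $u_k^3-u_{k+1}^2$, up to positive coefficients. Keeping one channel and dropping those coefficients gives
$$\dot u_1=r_1u_1^2,\qquad \dot u_k=r_ku_k^2-r_{k-1}u_k\quad(k\ge2).$$

**Waiting contracts the next coordinate.** Until example $k-1$ is learned, at time $\tau_{k-1}$, its residual is positive. So $u_k$ shrinks to about $e^{-\tau_{k-1}}$.

**Interpolation switches the contraction off.** Once $r_{k-1}$ has decayed, we have $\dot u_k\approx u_k^2$. The linear term vanishes because an example has been fitted, so no tuning is needed. In particular, it still vanishes after the random shift of the labels caused by centering.

**Escape takes the reciprocal of the distance.** The equation $\dot u=u^2$ needs time $1/u$. Hence $\tau_1\approx\gamma^{1/L}$ and $\tau_k\approx e^{\tau_{k-1}}$. At a strict saddle, escape takes time $\log(1/u)$, which only gives geometric growth.

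**Sampling noise does not help.** Every per-example gradient in $u_{k,i}$ is proportional to $u_{k,i}$, so noise does not refill a contracted coordinate.

The main technical point is that errors of size $1/\mathrm{poly}(\gamma)$ per step are not negligible over such times. We therefore bound the *total* effect of each interaction, independently of the duration of training.

## 5 Conclusion

The first loss drop of an ultra-rich network can follow the known scalings while the rest of training takes a tower of exponentials. Any general bound on the time for a large-$\gamma$ network to catch up must therefore use further properties of the task or architecture. Homogeneity, realizability, Gaussian initialization and convergence to zero loss are together insufficient.

The construction is a worst case, in exact arithmetic. The task depends on the finite width, and its later plateaus have inverse-polynomial height. It uses pooling, and depth beyond two comes from scalar layers. We do not cover fully connected ReLU networks, other optimizers, or schedules that exceed $\bar h\gamma^{2/L}$.

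## A Details on the Parameterization

From now on, $a,z,u,b$ denote the rescaled weights $\varepsilon\theta$, and $F_k$ denotes $f(X_k;\cdot)$ as a function of them. Let $h=\varepsilon^2\eta_t\le\bar h$. Let $\pi_k$ be the fraction of the current batch equal to example $k$, and put $h_k=h\pi_k$. One SGD step adds
$$\sum_{k=0}^K h_kr_k\nabla F_k$$
to the rescaled weights, where $r_k=y_k-F_k+F_k(\mathrm{init})$.

A superscript $+$ denotes the value after one step, and $\Delta$ denotes the change. Sums without an index run over earlier steps. Norms are Euclidean, $u_k=(u_{k,i})_i$, and $u_{K+1}=0$. Each appendix says what $\lesssim$, $\asymp$ and $O(\cdot)$ hide. The hidden exponents depend on $L$ but never on $A$, so all the required comparisons hold once $A$ is large.

### A.1 The features

We have $\Pi(X_0w)=\phi(z)$, where $\phi(z)=z$ or $\tanh z$. For $k\ge1$ we have $\Pi(X_kw)=P(z,u_k,\lambda u_{k+1})$, for a function $P(z,u,v)$ that is even in $v$ and satisfies $P(z,0,0)=0$.

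**Lemma 4.** *(i) $P$ is Lipschitz. On $[-2,2]^3\cap\{z\ne0\}$ it is $C^2$ and, with absolute constants,*
$$\|\nabla^2P\|\lesssim\frac1{|z|},\quad |\partial_zP|\lesssim\frac{|u|+|v|}{|z|},\quad |\partial_vP|\lesssim\frac{|v|}{|z|},\quad u^2\lesssim\partial_uP\lesssim\frac{u^2}{z^2}.$$
*(ii) If $0<z\le1$ and $|u|,|v|\le z/2$, then, up to factors polynomial in $1/z$,*
$$\partial_uP\asymp u^2,\qquad \partial_vP=-\nu v\ \text{ with }\nu\asymp1,\qquad |\partial_zP|\lesssim|u|^3+v^2 .$$

*Proof.* For tanh,
$$P=2\tanh u-\tanh2u+\tanh(z+v)+\tanh(z-v)-2\tanh z .$$
Thus $\partial_uP=2(\tanh^22u-\tanh^2u)$ and $\partial_zP=O(v^2)$. Also $\partial_vP=2v\tanh''\zeta$ for some $\zeta$ with $|\zeta-z|\le|v|$. Since $-\tanh''\zeta\asymp\zeta$ on $(0,\frac32]$, both parts follow.

For ReLU, put $q=(u,z,z,-z+v,-z-v)$. Both $\|q_+\|_3$ and $\|(-q)_+\|_3$ are at least $|z|$, which gives the Hessian bound. The next two bounds follow from $\partial_zP(z,0,0)=0$ and $\partial_vP(z,u,0)=0$. The last follows from $\partial_uP=u^2/\|(\pm q)_+\|_3^2$, where $\pm$ is the sign of $u$. Part (ii) follows by differentiating
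$$P=(2z^3+u_+^3)^{1/3}-\big(2z^3+6zv^2+(-u)_+^3\big)^{1/3}.\qquad∎$$

### A.2 The initialization

Let $\mathcal G$ be the event that the unscaled initial weights satisfy the following.

1. All have modulus at most $1$.
2. All of $|a_i|,|z_i|,|u_{k,i}|,|a_i+z_i|$ are at least $n^{-3}$.
3. $\|(a-z)/2\|^2\le\frac34$.
4. For each $k$, some $i$ has $u_{k,i}(a_i+z_i)>0$.

The failure probabilities are at most $2N(K+2)e^{-N/2}$, $4KN^{3/2}n^{-3}$, $\Pr(\chi_N^2>\frac32N)\le e^{-N/25}$, and $K2^{-N}$. Each is at most $\delta/8$, so $\Pr(\mathcal G)\ge1-\delta/2$.

Since $\Pi$ is odd, negating $(a_i,w_i)$ is a symmetry of training. We may therefore assume $a_i+z_i>0$ initially. Each $u_k$ then has a positive entry.

### A.3 The batches

**Lemma 5.** *Let $\omega_t\in[0,\bar h]$ be determined before batch $t$ is drawn, and fix $k$. With probability at least $1-e^{-1/\bar h}$, at all times*
$$\sum\omega\pi_k\ \ge\ \frac{\sum\omega}{2(K+1)}-1.\tag{1}$$

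*Proof.* We have $e^{-x}\le1-x/2$ on $[0,1]$, and $\pi_k$ has conditional mean $1/(K+1)$. Hence $\exp\big(\bar h^{-1}\sum\omega(\frac1{2(K+1)}-\pi_k)\big)$ is a supermartingale starting at $1$. Apply the maximal inequality for nonnegative supermartingales. ∎

The scalar layers remain equal to one another. Call their value $b$ and put $\beta=b^{L-2}$, with $\beta=1$ if $L=2$. We apply Lemma 5 with $k=0$ and $\omega=h\min(|\beta|,1)$, and also for every $k$ with $\omega=h\mathbf 1_{t\ge T_0}$. These events and $\mathcal G$ hold together with probability at least $1-\delta$. Appendices B and C are deterministic on their intersection, and use $\varepsilon\le\bar h$.

## B The First Drop

In this appendix, hidden factors are $n^{O(1)}$. Let $s=(a,z,b_1,\dots,b_{L-2})$.

**Lemma 6.** *Theorem 1(b) holds, and $T_k>T_0$ for $k\ge1$. At time $T_0$:*

- *$0\le r_0\le\lambda$, and every coordinate of $s$ lies in $[\rho^2,\frac12]$;*
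- *each $u_{k,i}$ has its initial sign, $\varepsilon^2\le|u_{k,i}|\le\varepsilon^{1/2}$, and $|u_{1,i}|\asymp\varepsilon$.*

*Proof.* Put $p=(a+z)/2$ and $m=(a-z)/2$. The effective step of example $0$ is $\sigma=h_0r_0\beta$. The other examples have effective steps of order $\xi=h\beta\lambda^3$. With products over earlier steps, define
$$R=\prod(1+\sigma),\qquad \bar R=\prod(1-\sigma),$$
$$\hat b^2=\varepsilon^2+\|p(0)\|^2(R^2-1)-\|m(0)\|^2(1-\bar R^2).$$
We prove by induction that for $t\le T_0$:

- (E1) $\varepsilon R\le\rho^{3/4}$.
- (E2) $\|p-Rp(0)\|+\|m-\bar Rm(0)\|\le\rho\,\varepsilon R$.
- (E3) $(2R^{1/4})^{-1}\le u_{k,i}/u_{k,i}(0)\le2R^{1/4}$.
- (E4) If $L\ge3$, then $b>0$ and $|b^2-\hat b^2|\le\hat b^2/2$.

These hold at time $0$. Suppose that they hold at all times before $t\le T_0$.

**Consequences at earlier times.** All weights are $O(\varepsilon R)$, so $0<\beta\le1$ and $0\le\sigma\le\bar h$. By item 3 of $\mathcal G$, $\hat b\asymp\varepsilon R$, and so $\beta\asymp(\varepsilon R)^{L-2}$. Also $\|u\|\lesssim\varepsilon R^{1/4}\le\varepsilon^{3/4}$, which gives $r_k=\lambda^3+O(\varepsilon^{3/4})$ for $k\ge1$.

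Since $r_0>\lambda$, (1) gives $\sum h\beta\lesssim1+\lambda^{-1}\sum\sigma$. Therefore
$$\sum\xi\lesssim\lambda^2(1+\log R),\qquad \sum\xi R^{-3/4}\lesssim\lambda^2.\tag{2}$$
The second bound follows from the first by grouping the steps with $2^j\le R<2^{j+1}$. Moreover $\sum\sigma R^2\le R(t)^2/2$, because $\Delta(R^2)\ge2\sigma R^2$.

By (E2) and $p_i(0)\asymp\varepsilon$, there is a threshold $R_*\lesssim1$ with the following property. For $R\ge R_*$, all $a_i,z_i$ are positive and $\asymp\varepsilon R$. For $R<R_*$, they are $O(\varepsilon)$. Use the derivative bounds of Lemma 4(i) in the first case and the Lipschitz bound in the second. In both cases, $|P|+|a_i\partial_zP|\lesssim\varepsilon R^{1/4}$.

**Proof of (E1).** If $R\ge R_*$, then $F_0\asymp(\varepsilon R)^L$, while $r_0>0$ gives $F_0\lesssim\rho^L$. So $\varepsilon R\lesssim\rho$ at time $t-1$, and hence at time $t$.

**Proof of (E2).** Since $\phi(z)=z+O(|z|^3)$ and $\phi'(z)=1+O(z^2)$,
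$$p^+=(1+\sigma)p+E,\qquad m^+=(1-\sigma)m+E',$$
$$\|E\|+\|E'\|\lesssim\sigma(\varepsilon R)^3+\xi\varepsilon R^{1/4}.$$
The left side of (E2), divided by $\varepsilon R(t)$, is therefore
$$\lesssim\varepsilon^2\sum\sigma R^2+\sum\xi R^{-3/4}\lesssim\rho^{3/2}+\lambda^2 .$$

**Proof of (E3).** While $R<R_*$, we have $|\Delta u_{k,i}|\lesssim\xi\varepsilon$. These changes total $O(\lambda^2\varepsilon)$, whereas $|u_{k,i}(0)|\asymp\varepsilon$. Once $R\ge R_*$, Lemma 4(i) gives
$$|\Delta u_{k,i}|\lesssim\xi\,(R^{-3/4}+\mathbf 1_{k\ge2})\,|u_{k,i}|.$$
So signs are preserved. By (2), $|\log(u_{k,i}/u_{k,i}(0))|\lesssim\lambda^2(1+\log R)$. For $k=1$ the bound is $O(\lambda^2)$.

**Proof of (E4).** We have
$$b\,\Delta b=\sigma\sum_ia_i\phi(z_i)+O(\xi\varepsilon^2R^{5/4}),$$
$$\sum_ia_i\phi(z_i)=R^2\|p(0)\|^2-\bar R^2\|m(0)\|^2+O(\rho\varepsilon^2R^2).$$
Thus $|\Delta b|\lesssim(\sigma+\xi R^{-3/4})b$, so $b$ stays positive. Comparing with
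$$\Delta(\hat b^2)=(2\sigma+\sigma^2)R^2\|p(0)\|^2-(2\sigma-\sigma^2)\bar R^2\|m(0)\|^2$$
gives $|\Delta(b^2-\hat b^2)|\lesssim(\rho\sigma+\xi R^{-3/4})\varepsilon^2R^2$. These errors total $O((\rho+\lambda^2)\varepsilon^2R(t)^2)$. This completes the induction.

**Duration and final state.** For $t\le T_0$,
$$H(t)=\lambda^{-3}\sum\xi/\beta\lesssim\lambda^{-3}\varepsilon^{2-L}\sum\xi R^{2-L}.$$
By (2), this is $O(\lambda^{-1}\varepsilon^{2-L})$ for $L\ge3$ and $O(\lambda^{-1}\log\frac1\varepsilon)$ for $L=2$. Since $H(t)\to\infty$, the time $T_0$ is finite.

One step changes $r_0$ by $O(\bar h)$, so $0\le r_0(T_0)\le\lambda$. Hence $F_0\asymp\rho^L$, $R\ge R_*$ and $\varepsilon R\asymp\rho$ at time $T_0$. The claims about $s$, $u$ and $T_k$ follow from (E2)–(E4) and the sharper bound on $u_1$.

It remains to bound $H(T_0)$ from below. If $L=2$, then $H(T_0)\ge\sum\sigma\ge\log R\ge\frac12\log\frac1\varepsilon$. If $L\ge3$, the steps with $R<2$ satisfy $\sigma\lesssim h\varepsilon^{L-2}$ and $\sum\sigma\ge\log2$. So $H(T_0)\gtrsim\varepsilon^{2-L}=\gamma^{1-2/L}$. ∎

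## C The Later Drops

Restart time at $T_0$, so that $T_0=0$, and put $\tau(t)=\sum_{t'<t}h$. In this appendix, hidden factors are $\rho^{-O(1)}$. The letters $c$ and $C$ denote quantities $\lambda^{O(1)}$ and $\lambda^{-O(1)}$, which may change from line to line.

Call example $k$ *learned* at time $t$ if $t\ge T_k$, and *waiting* otherwise. A waiting example has $r_k>\lambda^3/2$.

### C.1 Local form of the dynamics

Consider the convex region $\mathcal R=\{\|s-s(0)\|\le\rho^2/2,\ \|u\|\le\rho^2/4\}$. There, $F_0$ depends only on $s$, and all its partial derivatives in $s$ are positive and $\asymp1$.

Let $\mu,\nu$ denote positive quantities $\asymp1$, which may differ at each occurrence. For $k\ge1$, Lemma 4(ii) gives
$$\frac{\partial F_k}{\partial u_{k,i}}=\mu u_{k,i}^2,\qquad \frac{\partial F_k}{\partial u_{k+1,i}}=-\lambda^2\nu u_{k+1,i},\qquad \|\nabla_sF_k\|\lesssim g_k,\tag{3}$$
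where $g_k=\|u_k\|^3+\lambda^2\|u_{k+1}\|^2$. Integrating from $u=0$,
$$\lambda^3-r_k+O(\varepsilon)=F_k=\sum_i\big(\mu u_{k,i}^3-\lambda^2\nu u_{k+1,i}^2\big).\tag{4}$$
The SGD update is exactly of the form
$$u_{k,i}^+=u_{k,i}\big(1+\mu h_kr_ku_{k,i}-\mathbf 1_{k\ge2}\,\lambda^2\nu h_{k-1}r_{k-1}\big).\tag{5}$$
One step changes each weight and each residual by $O(\bar h)$. It multiplies each $u_{k,i}$ by $1+O(h)$, so signs are preserved.

### C.2 Bounds that hold for all time

Define $\Lambda_k(t)=\sum_{T_k\le t'<t}h_k|r_k|$. We prove by induction that:

- (S1) $\|s-s(0)\|\le\lambda^{1/4}$ and $\|u\|\le\lambda^{1/4}$.
- (S2) $|r_k|\le\frac23\lambda^3$ for each learned $k\ge1$.
- (S3) $\Lambda_0\le\lambda^{1/2}$, and $\Lambda_k\le\lambda^{-3/2}$ for $k\ge1$.

These hold at time $0$ by Lemma 6. Assume that they hold through time $t$. By (S1), the iterates through time $t+1$ lie in $\mathcal R$. The following four steps concern times up to $t$.

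**Step 1: Coordinates contract while they wait.** Let $k\ge2$. At times up to $T_{k-1}$,
$$\varepsilon^2e^{-C\tau}\le|u_{k,i}|\le C\varepsilon^{1/2}e^{-c\tau}.\tag{6}$$
The lower bound follows from (5) and Lemma 6.

For the upper bound, $r_{k-1}>\lambda^3/2$ shows that the multiplier in (5) is at most $\exp(Ch|u_{k,i}|-ch_{k-1})$. As long as the accumulated sum $C\sum h|u_{k,i}|$ is at most $1$, (1) gives the upper bound in (6). That bound makes the same sum at most $C\varepsilon^{1/2}\sum he^{-c\tau}\le C\varepsilon^{1/2}<1$. So the condition never fails.

By (4) and (6), example $k$ is still waiting at time $T_{k-1}$. Hence the examples are learned in order.

**Step 2: All coordinates of $u$ are $O(\lambda)$.** For $k\ge2$, (S3) gives
$$\sum_{t'\ge T_{k-1}}\lambda^2\nu h_{k-1}|r_{k-1}|\lesssim\lambda^{1/2}.\tag{7}$$
Consider a negative coordinate $u_{k,i}$, for any $k\ge1$. Its modulus is at most $C\varepsilon^{1/2}$ up to time $T_{k-1}$. The term $\mu h_kr_ku_{k,i}$ in (5) increases that modulus only if $r_k<0$, which requires $k$ to be learned. While $|u_{k,i}|\le\varepsilon^{1/3}$, the total increase of $\log|u_{k,i}|$ after $T_{k-1}$ is thus $O(\lambda^{1/2}+\varepsilon^{1/3}\Lambda_k)\le1$. So negative coordinates never reach modulus $\varepsilon^{1/3}$.

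By (S2) and the definition of waiting, $F_k\le2\lambda^3$ for all $k\ge1$. Put $U=\max_{k,i}|u_{k,i}|$. Then (4) gives $U^3\lesssim\lambda^3+\lambda^2U^2+\varepsilon$. Therefore
$$\|u\|\lesssim\lambda,\qquad g_k\lesssim\lambda^3.\tag{8}$$
If $k\ge1$ is learned, then $F_k\ge\lambda^3/4$ by (S2), and (4) gives
$$\max_iu_{k,i}\gtrsim\lambda.\tag{9}$$

**Step 3: A waiting example has a small total effect.** For $k\ge1$, we claim that
$$Q_k:=\sum_{t'<\min(t,T_k)}h_kr_kg_k\lesssim\lambda^2.\tag{10}$$
By (6), the terms involving $u_{k+1}$ total at most $C\varepsilon$. So do the terms involving $u_k$ before $T_{k-1}$.

On the remaining steps, sum the increments in (5). By (7) and (8), this gives $\sum h_kr_ku_{k,i}^2\lesssim\lambda$. The summands are nonnegative and $|u_{k,i}|\lesssim\lambda$, so (10) follows.

Consequently,
$$\|s-s(0)\|\lesssim\Lambda_0+\sum_{k\ge1}(\lambda^3\Lambda_k+Q_k)\lesssim\lambda^{1/2}.\tag{11}$$

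**Step 4: A learned example has summable residual.** By the mean value theorem,
$$r_j^+=r_j-\sum_kh_k\Theta_{jk}r_k,$$
where $\Theta_{jk}$ is the inner product of $\nabla F_k$ at the current iterate with $\nabla F_j$ at a point of the step. Along the step, each coordinate of $u$ changes by a factor between $\frac12$ and $2$. So (3) applies at both points with comparable values.

Let $j$ be learned. Then $\Theta_{00}\asymp1$, and $\lambda^4\lesssim\Theta_{jj}\lesssim1$ for $j\ge1$. Indeed, the $u_j$ coordinates contribute $\gtrsim\lambda^4$ by (9), the $u_{j+1}$ coordinates contribute a nonnegative amount, and $s$ contributes $O(\lambda^6)$. For distinct $j,k\ge1$, (3) and (8) give
$$|\Theta_{jk}|\lesssim g_jg_k+\lambda^2\|u_{\max(j,k)}\|^3\lesssim\lambda^2g_{\max(j,k)} .$$
They also give $|\Theta_{0k}|\lesssim g_k$ and $|\Theta_{j0}|\lesssim\lambda^3$ for $j,k\ge1$.

From time $T_j$ on, write
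$$r_j^+=(1-h_j\Theta_{jj})r_j+d_j.\tag{12}$$
Split the contributions to $d_j$ between learned and waiting examples. Every waiting index exceeds $j$. Thus (S3) and (10) give
$$\sum|d_0|\lesssim\sum_{k\ge1}(\lambda^3\Lambda_k+Q_k)\lesssim\lambda^{3/2},$$
$$\sum|d_j|\lesssim\lambda^3\Lambda_0+\sum_{k\ge1}(\lambda^5\Lambda_k+\lambda^2Q_k)\lesssim\lambda^{7/2}\qquad(j\ge1).$$
Since $0\le h_j\Theta_{jj}\le1$, summing (12) yields
$$|r_j(t)|+\sum_{T_j\le t'<t}h_j\Theta_{jj}|r_j|\le|r_j(T_j)|+\sum|d_j|.$$
Here $|r_0(0)|\le\lambda$, and $0\le r_j(T_j)\le\lambda^3/2$ for $j\ge1$. Therefore
$$\Lambda_0\lesssim\lambda,\qquad |r_j|\le\tfrac35\lambda^3,\qquad \Lambda_j\lesssim\lambda^{-1}\qquad(j\ge1\text{ learned}).\tag{13}$$

**Closing the induction.** Bounds (8), (11) and (13) improve (S1)–(S3) by margins larger than the $O(\bar h)$ effect of one step. An example first learned at time $t+1$ has $0\le r_k\le\lambda^3/2$. So (S1)–(S3) hold at time $t+1$, and all the estimates above hold for all time.

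### C.3 Proof of Theorem 1(a) and (c)

Suppose that $T_{k-1}$ is finite, and put $M_k=\max_iu_{k,i}(T_{k-1})$. This is positive, because signs are preserved.

Fix a positive coordinate $u=u_{k,i}$. Let $D$ be the product, over steps since $T_{k-1}$, of the factors $1-\mathbf 1_{k\ge2}\lambda^2\nu h_{k-1}r_{k-1}$ from its update (5). By (7), $\frac12\le D\le2$. For each step in $[T_{k-1},T_k)$, (5) gives the exact identity
$$\frac Du-\frac{D^+}{u^+}=\frac{D\mu h_kr_k}{u^+/u}\ \in\ [ch_k,\,Ch_k].\tag{14}$$

Apply (14) to the coordinate attaining $M_k$. Since $D/u$ stays positive, $\sum_{T_{k-1}\le t<T_k}h_k\le C/M_k$. By (1), $T_k$ is finite. Writing $\tau_k=\tau(T_k)$, we also get
$$\tau_k\le C(1+\tau_{k-1}+1/M_k).$$

Next apply (14) to a coordinate satisfying (9) at time $T_k$. For this coordinate, $D/u$ falls from at least $1/M_k$ to at most $C$. Since $M_k\le C\varepsilon^{1/2}$, this gives
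$$\tau_k\ge c/M_k .$$

For $k=1$, we have $\tau_0=0$ and $M_1\asymp\varepsilon$. Hence $c/\varepsilon\le\tau_1\le C/\varepsilon$. For $k\ge2$, (6) gives
$$c\,\varepsilon^{-1/2}e^{c\tau_{k-1}}\le\tau_k\le C\big(1+\tau_{k-1}+\varepsilon^{-2}e^{C\tau_{k-1}}\big).$$
Now use $\tau_{k-1}\ge c/\varepsilon$ and $\varepsilon\le\lambda^A$. There is a single $C_1=\lambda^{-O(1)}$ such that, for all $k\ge2$,
$$\tau_k/C_1\ge e^{\tau_{k-1}/C_1},\qquad C_1\tau_k\le e^{C_1\tau_{k-1}}.$$
Iterating from $\tau_1$ and substituting $1/\varepsilon=\gamma^{1/L}$ proves (c).

After $T_K$, (12) holds for every $j$, with $\Theta_{jj}\ge c$ and $\sum|d_j|<\infty$. By (1), $\sum h_j=\infty$. Hence every residual tends to zero, which proves (a). ∎

## D Training at $\gamma=1$

Here hidden factors are $n^{O(1)}$, and $\varepsilon=1$. Work on $\mathcal G$, in the ball of radius $n^{-3}/2$ about the initialization. By Lemma 4(i), each $F_k$ and its first two derivatives are $O(1)$ there.

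Consider the Jacobian of $(F_0,\dots,F_K)$ with respect to $(a_1,u_{1,1},\dots,u_{K,1})$. Its first row is $(\beta\phi(z_1),0,\dots,0)$, with $|\beta\phi(z_1)|\gtrsim1$. Its lower right $K\times K$ block is bidiagonal. The diagonal entries of that block have modulus $\gtrsim1$, and the others are $O(\lambda)$. So the Jacobian has an inverse of norm $O(1)$, and $\|\nabla\mathcal L\|^2\gtrsim\mathcal L$.

Every batch gradient has norm $O(\sqrt{\mathcal L})$. Until the iterates leave the concentric ball of half the radius, Taylor's theorem therefore gives
$$\mathbb E[\mathcal L^+\mid\text{past}]\le\mathcal L-\eta\|\nabla\mathcal L\|^2+O(\eta^2\mathcal L)\le(1-\kappa\eta)\mathcal L$$
for some $\kappa$ with $1\lesssim\kappa\le1$.

By Jensen's inequality, the expected path length up to the exit is
$$\lesssim\eta\sum_{t\ge0}(1-\kappa\eta)^{t/2}\sqrt{\mathcal L(0)}\lesssim\rho^L .$$
So an exit has probability at most $\delta/4$. The process $(1-\kappa\eta)^{-t}\mathcal L(t)$, stopped at the exit, is a nonnegative supermartingale. With probability at least $1-\delta/4$, it never exceeds $4\mathcal L(0)/\delta\le1$. Together with $\Pr(\mathcal G)\ge1-\delta/2$, this proves Proposition 2. ∎
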